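# The Last Iterate of Safe-EF: Tight Rates for Switching Subgradient Methods with Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe-EF combines error feedback with Polyak's switching rule to solve non-smooth convex problems with a functional constraint. With compression accuracies $\delta$ and $\delta_{\rm s}$ on the two links, an average of selected iterates converges at the rate $(\delta\delta_{\rm s}T)^{-1/2}$. We determine how far this guarantee extends to the last iterate. With the published tuning, its worst-case error does not tend to zero, and the best constant parameters give $\Theta((\delta\delta_{\rm s}T)^{-1/3})$. Our main result is that no stepsize sequence beats $T^{-3/8}$ if the switching threshold is constant or decreasing, and that linear decay attains this exponent. If the horizon is unknown, such thresholds give no uniform convergence at all. The rate $T^{-1/2}$ is recovered when the threshold *rises* during training. These gaps occur even without compression, whereas in unconstrained problems the last iterate loses only logarithmic factors. We also show that, with constant parameters, the product $\delta\delta_{\rm s}$ cannot be improved for the averaged output.

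## 1 Introduction

Distributed training under a safety requirement can be written as

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{s.t.}\qquad g(x):=\frac1n\sum_{i=1}^n g_i(x)\le 0, \tag{1}$$

where worker $i$ holds convex $M$-Lipschitz functions $f_i,g_i$. Let $x^*$ be a solution within distance $R$ of the starting point. We measure the error of a point by

$$\mathcal E(x):=\max\{f(x)-f(x^*),\ g(x)\}.$$

The switching method of Polyak (1967) takes a subgradient step on $f$ when $g(x^t)$ is at most a threshold $c$, and on $g$ otherwise. Safe-EF (Islamov, As and Fatkhullin, 2025) runs this rule with compressed messages and error feedback. Its authors prove that the stepsize and threshold

$$\gamma=\frac{R\sqrt{\delta\delta_{\rm s}}}{M\sqrt T},\qquad c=\frac{32MR}{\sqrt{\delta\delta_{\rm s}T}} \tag{2}$$

give error $O(MR/\sqrt{\delta\delta_{\rm s}T})$ at $\bar x^T$, the average of the iterates indexed by $\mathcal B:=\{t<T: g(x^t)\le c\}$.

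**The model that is deployed.** Switching methods are used in safe reinforcement learning (Xu et al., 2021), where robots execute the current policy. It therefore matters whether $x^T$ itself is a good solution. Without a functional constraint, the last iterate of the subgradient method loses only a logarithmic factor (Shamir and Zhang, 2013; Harvey et al., 2019; Zamani and Glineur, 2023). In fixed dimension, with a constant stepsize, even that factor disappears (Beretta et al., 2026).

> **Question 1:** Does the guarantee of Safe-EF hold for its last iterate, at least up to logarithms?

It fails in three dimensions, with one worker and no compression.

**Example 1.** Let $M=R=1$, $\gamma>0$, $0<c\le 1/2$ and $T\ge c^{-2}$. There is a piecewise linear instance of (1) in $\mathbb R^3$ on which uncompressed Safe-EF satisfies

$$g(x^T)\le c\qquad\text{and}\qquad f(x^T)-f(x^*)\ge\frac{\gamma}{24c}.$$

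For the tuning (2), the error is at least $1/768$ for every $T\ge4096$.

The iterates zigzag across a narrow valley of $g$ for about $c^{-2}$ rounds. During this time the method never queries $f$, and it drifts along the valley by about $\gamma/c$. Since $g(x^T)\le c$, returning the last iterate that passes the safety test does not help.

**Decaying stepsizes.** In unconstrained problems, a stepsize that decays towards the horizon makes the last iterate optimal (Jain et al., 2019), and linear decay suffices (Zamani and Glineur, 2023; Defazio et al., 2023). Decay also shrinks the drift in Example 1.

> **Question 2:** Can a stepsize schedule restore the rate $T^{-1/2}$?

We show that none can, unless the threshold is allowed to increase.

## 2 Contributions

The table gives the best worst-case last-iterate error in each class of schedules, for $M=R=1$. We write $\delta_{\min}$ and $\delta_{\max}$ for the smaller and larger of $\delta,\delta_{\rm s}$.

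| Stepsizes | Thresholds | Optimal rate |
|---|---|---|
| constant | constant | $(\delta\delta_{\rm s}T)^{-1/3}$ |
| arbitrary | constant or non-increasing | $(\delta_{\min}T)^{-3/8}$ |
| arbitrary | arbitrary | $(\delta_{\min}T)^{-1/2}$ |
| independent of $T$ | non-increasing, independent of $T$ | no convergence |

- We prove the lower bounds in the table. Those in the second and third rows hold for Top-$K$ and allow non-monotone stepsizes.
- We give explicit schedules that attain the first three rates. In the second and third rows they need a factor $O(\log(2/\delta_{\max}))$ more rounds, which is a constant if either link has constant accuracy.
- Islamov et al. ask whether the factor $\sqrt{\delta\delta_{\rm s}}$ can be improved. For their algorithm and averaged output, we show that no choice of $\gamma$ and $c$ improves it.

To our knowledge, the exponents $1/3$ and $3/8$ are new even for Polyak's original method.

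## 3 Assumptions and Communication Protocol

**Assumption 1.** All $f_i,g_i$ are convex and $M$-Lipschitz on $\mathbb R^d$, and (1) has a solution with $\|x^0-x^*\|\le R$. The subgradient selections $f_i',g_i'$ are part of the instance.

**Compression operators.** Let $\mathbb C(\delta)$ be the set of deterministic maps with $\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. Workers use $\mathcal C_i\in\mathbb C(\delta)$ and the server uses $\mathcal C_0\in\mathbb C(\delta_{\rm s})$. Top-$K$ belongs to $\mathbb C(K/d)$. It breaks ties in favor of smaller indices.

**Algorithm class.** A *schedule* consists of stepsizes $\gamma_t\ge0$ and thresholds $c_t>0$. It is fixed in advance and may depend on $T,M,R,\delta,\delta_{\rm s}$. From $w^0=x^0$ and $e_i^0=0$, Safe-EF performs

$$\begin{aligned}
h_i^t&=f_i'(x^t)\ \text{ if } g(x^t)\le c_t,\qquad h_i^t=g_i'(x^t)\ \text{ otherwise},\\
v_i^t&=\mathcal C_i(e_i^t+\gamma_th_i^t),\qquad e_i^{t+1}=e_i^t+\gamma_th_i^t-v_i^t,\\
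w^{t+1}&=w^t-v^t,\qquad x^{t+1}=x^t+\mathcal C_0(w^{t+1}-x^t).
\end{aligned}\tag{3}$$

Here $h^t,v^t,e^t$ denote averages over workers. The two cases are called *objective rounds* and *constraint rounds*. For constant parameters, (3) is Algorithm 1 of Islamov et al. after the substitution $\mathcal C_i\mapsto\gamma\,\mathcal C_i(\cdot/\gamma)$, which preserves $\mathbb C(\delta)$ and leaves Top-$K$ unchanged.

**Definition 1.** The worst-case error $W_T$ of a schedule is the supremum of $\mathcal E(x^T)$ over all $n$ and $d$, all instances satisfying Assumption 1, and all admissible compressors.

## 4 Main Results

### 4.1 Lower Bounds

We begin with the original algorithm.

**Theorem 1.** Let $T\ge1/(\delta\delta_{\rm s})$. For every constant stepsize and threshold,

$$W_T\ge\frac{MR}{32\,(\delta\delta_{\rm s}T)^{1/3}}.$$

Moreover, on some instance either $\mathcal B$ is empty or $\mathcal E(\bar x^T)\ge MR/(40\sqrt{\delta\delta_{\rm s}T})$. Both statements hold with $n=1$ and $d\le3$.

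The product $\delta\delta_{\rm s}$ arises from compressors that overshoot, so that each link amplifies the oscillation it receives. For large $T$, Top-$K$ on a single link already forces error $\Omega(MR(\delta_{\min}T)^{-1/3})$ (Remark 1).

Our main lower bound covers all stepsize sequences.

**Theorem 2.** Let $T\ge\delta_{\min}^{-4}$. Every schedule with non-increasing thresholds satisfies

$$W_T\ge\frac{MR}{52\,(\delta_{\min}T)^{3/8}}.$$

Every schedule, whatever its thresholds, satisfies $W_T\ge MR/(6\sqrt{\delta_{\min}T})$. Both bounds hold with $n=1$, Top-$K$ on one link, and no compression on the other.

**Where the exponent comes from.** Take $M=R=1$ and no compression. The hard instance has dimension $d\asymp T$ and starts at its solution $x^0=x^*=0$:

$$g(x)=\max_j x_j,\qquad f(x)=-\mu\langle p,x\rangle+\tfrac12\operatorname{dist}(x,\mathbb Rp),\qquad p=\mathbf 1/\sqrt d.$$

Let $\Gamma$ be the sum of the stepsizes. During the first half of this sum, the objective lures the iterate along $p$ to the threshold, at distance about $c\sqrt T$. This lowers $f$ below $f(x^*)$ by about $c^2T/\Gamma$. The constraint then traps the method until the end, and the remaining steps raise $f$ by about $\Gamma/\sqrt T$.

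Accuracy $\varepsilon$ on simpler instances requires $c\lesssim\varepsilon$ and $\Gamma\gtrsim1/\varepsilon$. The increase therefore dominates unless $\varepsilon^3T\gtrsim1/(\varepsilon\sqrt T)$, that is, $\varepsilon\gtrsim T^{-3/8}$.

### 4.2 Three Schedules for Safe-EF

**(S1) Constant parameters.** Let $\kappa=\lceil8/(\delta\delta_{\rm s})\rceil$, assume $T\ge27\kappa$, and put $\varepsilon=(\kappa/T)^{1/3}$. Use $\gamma=\varepsilon^2R/(\kappa M)$ and $c=2\varepsilon MR$.

The other two schedules pause after each step so that the error buffers can drain. Let

$$Q=\Big\lceil\frac4{\delta_{\min}}\ln\frac{44}{\delta_{\max}}\Big\rceil,\qquad N=\lfloor T/Q\rfloor,$$

and assume $N\ge1$. Round $kQ$, for $0\le k<N$, has stepsize $\eta_k=\eta(1-k/N)$. All other rounds have stepsize zero and keep the preceding threshold. Without compression one may take $Q=1$.

**(S2) Linear decay, constant threshold.** Use $\eta=RN^{-5/8}/(10M)$ and $c=13MRN^{-3/8}$.

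**(S3) Linear decay, rising threshold.** Use $\eta=R/(M\sqrt N)$ and, in round $kQ$, the threshold $(4+6k/N)MR/\sqrt N$.

### 4.3 Convergence Upper Bounds

**Theorem 3.** The schedules (S1), (S2) and (S3) satisfy, respectively,

$$W_T\le13MR\Big(\frac{\kappa}{T}\Big)^{1/3},\qquad W_T\le\frac{20MR}{N^{3/8}},\qquad W_T\le\frac{13MR}{\sqrt N}.$$

**Unidirectional compression.** If $\delta_{\rm s}=1$, then $N\asymp\delta T$, and all three bounds match Theorems 1 and 2 up to numerical constants. For $M=R=1$ and small $\varepsilon$, the numbers of rounds needed for accuracy $\varepsilon$ are of order $\delta^{-1}\varepsilon^{-3}$, $\delta^{-1}\varepsilon^{-8/3}$ and $\delta^{-1}\varepsilon^{-2}$.

**Bidirectional compression.** With (S3), the last iterate has additive dependence on $1/\delta$ and $1/\delta_{\rm s}$, up to the logarithm in $Q$. Pausing is a form of the multi-round compression of Huang et al. (2022), which Islamov et al. suggested for this purpose.

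**Key steps of the proof.** We compare $x^T$ with the last iterate that was good for both $f$ and $g$. A rising threshold gives every later step a margin against that point, which keeps $x^T$ close to it. With a constant threshold, we create a margin by moving the comparison point towards a more feasible one. The cost of this move grows with the distance travelled from $x^*$. But the method can travel far only by reaching objective values below $f(x^*)$, and this gain pays for the move.

## 5 Extension to Horizon-Free Schedules

Now fix one infinite schedule and let $T$ vary. For unconstrained problems, not knowing the horizon has a cost, but only a polylogarithmic one (Kornowski and Shamir, 2026). With switching, convergence itself is lost.

**Theorem 4.** No infinite schedule with non-increasing thresholds satisfies $W_T\to0$. If, in addition, $c_t\to0$ and $\sum_t\gamma_t=\infty$, then $\limsup_TW_T=\infty$. This holds with $n=1$, $d\le2$, a linear constraint and no compression.

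In particular, the theorem applies to $\gamma_t,c_t\propto(t+1)^{-1/2}$.

## 6 Limitations and Future Work

Our lower bounds concern recursion (3) with predetermined schedules, and the hard instance may depend on $T$. Adaptive stepsizes and other switching rules are not covered. The exponent $3/8$ and Theorem 4 use trajectories that travel far from $x^*$, which is possible because Safe-EF has no projection. A bounded domain may change these two conclusions. The upper bounds assume deterministic compressors and exact oracles. We do not know whether the logarithm in $Q$ is necessary, or what horizon-free schedules with non-monotone thresholds can achieve.

## A Additional Related Work

Error feedback is due to Seide et al. (2014), and Karimireddy et al. (2019) analyzed it for non-smooth problems using virtual iterates. Lan and Zhou (2020) proved rates for the averaged output of stochastic switching. Yang et al. (2026) obtain the rate $(\delta T)^{-1/2}$ under bidirectional compression with a different algorithm, for domain constraints. Berg Thomsen et al. (2026) use compressors that overshoot or undershoot to make error feedback cycle on quadratics.

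Several of our tools are borrowed. The maximum of coordinates is the classical hard function of Nemirovski and Yudin (1983). Comparing the last iterate with an earlier one goes back at least to Shamir and Zhang (2013). The level increments in Lemma 2 have the same form as the terms in the last-iterate bound of Defazio et al. (2023). Inequality (7) is the basic estimate of Islamov et al., applied to a window.

The proofs below are self-contained. By rescaling space and function values, we take $M=R=1$. We write $f^*=f(x^*)$ and $\Gamma(a,b)=\sum_{t=a}^{b-1}\gamma_t$.

## B Failure of the Last Iterate in Three Dimensions

Fix constant $\gamma,c>0$, a slope $\sigma\in[3c/2,3/4]$, a round $s\ge0$ and a small $\mu>0$. For $x=(y_1,y_2,z)$, define

$$f(x)=\max\Big\{-\mu y_1,\frac{y_2-y_1}2\Big\},\qquad g(x)=c'+\sigma y_1+\frac{|z|}2,\qquad c'=c-\sigma\mu\gamma\Big(s-\frac12\Big). \tag{4}$$

Both functions are $1$-Lipschitz. The oracle prefers the first piece of $f$ in a tie, and returns $1/4$ as the subgradient of $|z|/2$ at zero. Let $x^0=0$.

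Feasible points have $y_1\le-c'/\sigma$. Hence $x^*=-(c'/\sigma)(1,1,0)$ is a solution, with $f^*=\mu c'/\sigma$. For small $\mu$ we have $\|x^*\|\le1$.

The first $s$ rounds are objective rounds, with $x^t=(\mu\gamma t,0,0)$, and round $s$ is a constraint round. If rounds $s,\dots,s+j-1$ are all constraint rounds, then

$$g(x^{s+j})=c+\frac{\sigma\mu\gamma}2-\sigma^2\gamma j+\frac{|z^{s+j}|}2,\qquad f(x^{s+j})-f^*\ge\frac{\sigma\gamma j}2-O(\mu). \tag{5}$$

Here $O(\mu)$ refers to $\mu\to0$ with all other parameters fixed.

**Proof of Example 1.** Take $\sigma=3c/2$, $k=\lfloor1/(8\sigma^2)\rfloor+1\le T$ and $s=T-k$. During the constraint rounds, $z^{s+j}=(-1)^j\gamma/4$ for $j\ge1$. By (5), $g(x^{s+j})>c$ for all $j<k$. Since $\sigma^2k>1/8$, for small $\mu$ we get $g(x^T)\le c$ and $f(x^T)-f^*\ge\gamma/(16\sigma)=\gamma/(24c)$. ∎

## C Convergence Upper Bounds for the Last Iterate

The virtual iterates $\hat x^t=w^t-e^t$ satisfy $\hat x^{t+1}=\hat x^t-\gamma_th^t$.

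In this appendix, subscripts $k=0,\dots,N-1$ index the rounds with positive stepsize. We write $x_k,\hat x_k,h_k,\eta_k,c_k$ for the corresponding quantities, and set $x_N=x^T$ and $\hat x_N=\hat x^T$. For (S1), $N=T$ and $\kappa$ is as in Section 4.2. For (S2) and (S3), put $\kappa=1$. In all cases $\eta_k$ is non-increasing.

**Lemma 1.** We have $\|x_k-\hat x_k\|\le\kappa\eta_k$ for $k<N$, and $\|x_N-\hat x_N\|\le\kappa\eta_0$.

*Proof.* Let $q=\sqrt{1-\delta}$, $q_{\rm s}=\sqrt{1-\delta_{\rm s}}$, $\alpha_t=\max_i\|e_i^t\|$ and $\beta_t=\|w^t-x^t\|$. Then $\|x^t-\hat x^t\|\le\alpha_t+\beta_t$, and

$$\alpha_{t+1}\le q(\alpha_t+\gamma_t),\qquad\beta_{t+1}\le q_{\rm s}\big(\beta_t+2(\alpha_t+\gamma_t)\big).$$

For (S1), induction gives $\alpha_t+\gamma\le\gamma/(1-q)\le2\gamma/\delta$ and $\beta_t\le(2/\delta_{\rm s}-1)\,4\gamma/\delta$. Hence $\alpha_t+\beta_t\le\kappa\gamma$.

For (S2) and (S3), suppose $\alpha_{kQ}+\beta_{kQ}\le\eta_k$, which holds for $k=0$. Until the next positive step,

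$$\alpha_{kQ+j}+\beta_{kQ+j}\le2\eta_ke^{-\delta_{\min}j/2}+4\eta_k\sum_{l<j}q^lq_{\rm s}^{j-l}.$$

Each summand is at most $e^{-\delta_{\min}j/4}e^{-\delta l/4}e^{-\delta_{\rm s}(j-l)/4}$, and $\sum_{l\ge0}e^{-\delta_{\max}l/4}\le5/\delta_{\max}$. So the right side is at most $22\eta_ke^{-\delta_{\min}j/4}/\delta_{\max}$, which is at most $\eta_k/2$ for $j\ge Q$. Since $\eta_k/2\le\eta_{k+1}$ for $k\le N-2$, induction completes the proof. ∎

Define $H_s=\sum_{k=s}^{N-1}\eta_k$ and $S_s=3\kappa\sum_{k=s}^{N-1}\eta_k^2$. We will check that each schedule satisfies

$$2\sum_{k<N}\eta_kc_k>1+S_0. \tag{6}$$

Expanding $\|\hat x_{k+1}-y\|^2$ and using Lemma 1 gives, for every $y$ and $s\le u\le N$,

$$\|\hat x_u-y\|^2+2\sum_{k=s}^{u-1}\eta_k\langle h_k,x_k-y\rangle\le\|\hat x_s-y\|^2+S_s. \tag{7}$$

The switching rule enters through one implication. For any real $\ell$, let $\Psi=\max\{f-f^*-\ell,\ g-c_k\}$. Then

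$$\Psi(x_k)>0\quad\Longrightarrow\quad\langle h_k,x_k-y\rangle\ge-\Psi(y)\ \text{ for all }y. \tag{8}$$

Indeed, in either type of round, $h_k$ is a subgradient of a piece of $\Psi$ that is positive at $x_k$.

Taking $\ell=c_k$ and $y=x^*$, we see from (6)–(8) that

$$\mathcal E(x_k)\le c_k\quad\text{for some }k<N. \tag{9}$$

**Lemma 2 (Rising levels).** Assume (6). Let $b_0\le\dots\le b_{N-1}$ satisfy $2(b_{j+1}-b_j)H_{j+1}\ge3\kappa\eta_j^2$ for $j<N-\kappa$. Suppose either (i) $\Phi=\mathcal E$ and $b_k=c_k$ for all $k$, or (ii) $\Phi=g$ and $b_k\ge c_k$ for all $k$. Then

$$\Phi(x_N)\le b_{N-1}+3\kappa\eta_0.$$

*Proof.* If $\Phi(x_k)>b_k$, then $\langle h_k,x_k-y\rangle\ge b_k-\Phi(y)$ for all $y$. In case (i) this is (8). In case (ii) it holds because $k$ is a constraint round.

By (9), there is a last $s<N$ with $\Phi(x_s)\le b_s$. Inequality (7) with $y=x_s$ gives

$$\|\hat x_N-x_s\|^2\le\kappa^2\eta_0^2+S_s-2\sum_{k=s+1}^{N-1}\eta_k(b_k-b_s).$$

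The last sum equals $\sum_{j=s}^{N-2}(b_{j+1}-b_j)H_{j+1}$, so the negative term cancels all terms of $S_s$ with $j<N-\kappa$. The remaining terms total at most $3\kappa^2\eta_0^2$. Thus $\|x_N-x_s\|\le3\kappa\eta_0$, and $\Phi$ is $1$-Lipschitz. ∎

**Lemma 3 (Constant threshold).** Assume (6), $c_k\equiv c$ and $\kappa\eta_0\le1/3$. There are $s<N$ and $r>0$ such that, for all $\theta\in[0,1]$,

$$D_\theta:=(2\kappa\eta_s+\theta r)^2+S_{s+1}-\theta cH_{s+1}\ge0$$

and

$$f(x_N)-f^*\le\frac{3c}2+\kappa\eta_0-\frac{r^2}{16H_0}+\sqrt{D_\theta}.$$

*Proof.* Let $k_0<N$ minimize $f(x_k)$ over the objective rounds, and write $f(x_{k_0})-f^*=c-A$. By (9), $k_0$ exists and $A\ge0$. Put $r^2=8H_0(A+c)$, so that $r>2$ by (6).

Every round has $\langle h_k,x_k-x^*\rangle\ge-A$. By (6) and (7),

$$\|\hat x_k-x^*\|^2\le1+S_0+2AH_0\le r^2/4.$$

Hence $\|x_k-x^*\|\le r/2+1/3\le2r/3$. The point $a=(x^*+x_{k_0})/2$ is therefore within distance $r$ of every $x_k$.

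Use (8) with

$$\ell=c-\frac A2=\frac{3c}2-\frac{r^2}{16H_0}.$$

We have $\Psi(x_{k_0})\le0$ and, by convexity, $\Psi(a)\le-c/2$. Let $s<N$ be the last index with $\Psi(x_s)\le0$, and let $y=(1-\theta)x_s+\theta a$. Then $\Psi(y)\le-\theta c/2$ and $\|\hat x_{s+1}-y\|\le2\kappa\eta_s+\theta r$.

Applying (7) and (8) from $s+1$ to $N$ gives $\|\hat x_N-y\|^2\le D_\theta$. Finally, $f(y)-f^*\le\ell$ and $\|x_N-y\|\le\kappa\eta_0+\sqrt{D_\theta}$. ∎

**Proof of Theorem 3.**

*Schedule (S1).* Here $\varepsilon\le1/3$, $\kappa\gamma=\varepsilon^2$, $H_0=1/\varepsilon$ and $S_0=3\varepsilon$, so (6) holds. Choose $\theta=3\varepsilon/2$ in Lemma 3. Then $\theta cH_{s+1}=S_{s+1}$, and

$$f(x_N)-f^*\le3\varepsilon+3\varepsilon^2+\theta r-\frac{r^2}{16H_0}\le4\varepsilon+4\theta^2H_0=13\varepsilon.$$

For the constraint, apply Lemma 2(ii) with $b_0=c$ and the smallest admissible increments. Their sum is

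$$\frac{3\varepsilon^2}2\sum_{i=\kappa}^{N-1}\frac1i\le\frac{3\varepsilon^2}2\Big(1+3\ln\frac1\varepsilon\Big)\le\frac{9\varepsilon}2.$$

Thus $g(x_N)\le8\varepsilon$.

*Schedule (S3).* For linear decay and $m=N-j\ge2$, we have $\eta_j=\eta m/N$ and $H_{j+1}=\eta m(m-1)/(2N)$. So the increments $6\eta/N$ are admissible in Lemma 2. Also $S_0\le3$ and $2c_0H_0>4$, which gives (6). Lemma 2(i) yields $\mathcal E(x_N)\le13/\sqrt N$.

*Schedule (S2).* Now $2cH_0\ge1.3$ and $S_0\le0.03$, so (6) holds. Lemma 2(ii) with increments $6\eta/N$ gives $g(x_N)\le c+9\eta\le14N^{-3/8}$.

Take $s,r$ from Lemma 3 and let $m=N-1-s$. We claim that $m\le560r^2/c^2$. We may assume $m\ge1$, so that $\eta_s\le2\eta_{s+1}$. Then $D_\theta\ge0$ implies

$$\theta cH_{s+1}\le8\eta_s^2+S_{s+1}+2\theta^2r^2\le35\eta_{s+1}H_{s+1}+2\theta^2r^2.$$

The choice $\theta=70\eta_{s+1}/c\le1$ gives $c^2H_{s+1}\le280\eta_{s+1}r^2$. Since $H_{s+1}\ge m\eta_{s+1}/2$, the claim follows.

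Using $\eta_{s+1}=\eta m/N$, $c^2=16900\eta^2\sqrt N$ and $H_0\le\eta N$, we obtain

$$\sqrt{S_{s+1}}\le\frac{\sqrt3\,\eta m}{\sqrt N}\le\frac{970\,\eta r^2}{c^2\sqrt N}\le\frac{r^2}{16H_0}.$$

Lemma 3 with $\theta=0$ now gives $f(x_N)-f^*\le3c/2+3\eta\le20N^{-3/8}$. ∎

## D Lower Bounds under Communication Compression

### D.1 Two one-dimensional tests

**Lemma 4.** Suppose $W_T\le\varepsilon$, where $0<\varepsilon\le1/2$.

(a) Some $t<T$ has $c_t<2\varepsilon$, and the first such index $s_0$ satisfies $\Gamma(s_0,T)\ge1/(4\varepsilon)$.

(b) Every $s<T$ satisfies $\gamma_s^2\le4\varepsilon\,\Gamma(s,T)$.

*Proof.* We use no compression. Both instances can also be placed in one coordinate of $\mathbb R^d$, where Top-$K$ is exact.

(a) Take $f=0$, $g(x)=2\varepsilon x$, $x^0=1$ and $x^*=0$. The iterate stays at $1$ until a threshold is below $2\varepsilon$. Hence $s_0$ exists and $x^T\ge1-2\varepsilon\Gamma(s_0,T)$. The requirement $g(x^T)\le\varepsilon$ gives the claim.

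(b) Assume $\gamma_s>0$. Let $\nu=\gamma_s/(2\Gamma(s,T))$, take a small $\mu\in(0,\nu)$, and set

$$g=0,\qquad x^0=-\mu\Gamma(0,s),\qquad f(x)=\max\{x,\,-\mu x,\,\nu(x^0-x)\},\qquad f'(0)=1.$$

Then $x^*=0$, $x^s=0$ and $x^{s+1}=-\gamma_s$. At negative points the slope has magnitude at most $\nu$, so $x^T\le-\gamma_s+\nu\Gamma(s,T)=-\gamma_s/2$. Thus $\varepsilon\ge\nu(x^0+\gamma_s/2)$. Let $\mu\to0$. ∎

### D.2 Constant parameters

In this subsection let $I=\lfloor1/\delta\rfloor$, $J=\lfloor1/\delta_{\rm s}\rfloor$ and $P=IJ\ge1/(4\delta\delta_{\rm s})$. Set $q=\sqrt{1-1/I}$ and $q_{\rm s}=\sqrt{1-1/J}$. The compressors

$$\mathcal C_1(y_1,y_2,z)=(y_1,y_2,(1+q)z),\qquad\mathcal C_0(y_1,y_2,z)=(y_1,y_2,(1+q_{\rm s})z)$$

belong to $\mathbb C(\delta)$ and $\mathbb C(\delta_{\rm s})$. They leave $y_1,y_2$ intact, so (5) still holds on instance (4).

**Lemma 5.** If $\sigma^2\le1/44$, then round $s+j$ is a constraint round for every $0\le j\le P/(44\sigma^2)$.

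*Proof.* Let $\lambda_0=1/4$ and $\lambda_k=1/2$ for $k\ge1$. Define the non-decreasing sequences

$$U_k=\gamma\sum_{i=0}^kq^i\lambda_{k-i},\qquad V_k=(1+q)\sum_{l=0}^kq_{\rm s}^lU_{k-l}.$$

While the constraint rounds continue, induction on $k$ in (3) gives the following $z$-components:

$$\begin{aligned}
h^{s+k}&:\ (-1)^k\lambda_k,&\qquad \hat x^{s+k+1}&:\ (-1)^{k+1}\gamma/4,\\
e^{s+k+1}&:\ (-1)^{k+1}qU_k,&\qquad x^{s+k+1}-w^{s+k+1}&:\ (-1)^{k+1}q_{\rm s}V_k.
\end{aligned}$$

The last three add up to $z^{s+k+1}=(-1)^{k+1}(\gamma/4+qU_k+q_{\rm s}V_k)$, whose sign closes the induction.

So $z$ alternates in sign with non-decreasing magnitude. It moves by $(1+q_{\rm s})V_k$ in round $s+k$, and therefore

$$|z^{s+k+1}|\ge\frac{V_k}2\ge\frac\gamma8\sum_{i+l\le k}q^iq_{\rm s}^l\ge\frac\gamma{8e}\min\{k+1,P\}.$$

For the last step, $q^iq_{\rm s}^l\ge1/e$ when $i<I$ and $l<J$, and at least $\min\{k+1,P\}$ such pairs have $i+l\le k$.

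In the stated range, $|z^{s+j}|/2\ge\gamma\min\{j,P\}/44\ge\sigma^2\gamma j$. Induction on $j$ with (5) finishes the proof. ∎

**Proof of Theorem 1.** Suppose $W_T\le\varepsilon:=\frac1{20}(P/T)^{1/3}$. Since $P\le T$, we have $\varepsilon\le1/20$. Lemma 4(a) gives $c<2\varepsilon$ and $\gamma T\ge1/(4\varepsilon)$.

Choose $\sigma=3\varepsilon$, so that $\sigma\ge3c/2$ and $\sigma^2\le1/44$. Let $k=\min\{T,\lceil P/(44\sigma^2)\rceil\}$ and $s=T-k$. By Lemma 5 and (5), letting $\mu\to0$,

$$W_T\ge\frac{\sigma\gamma k}2\ge\frac38\min\Big\{1,\frac P{396\varepsilon^2T}\Big\}\ge\frac38\min\{1,20\varepsilon\}>\varepsilon.$$

This contradiction and $P\ge1/(4\delta\delta_{\rm s})$ prove the first claim.

For the second, let $\varepsilon=\frac1{20}\sqrt{P/T}$, and suppose that every instance has $\mathcal B\ne\emptyset$ and $\mathcal E(\bar x^T)\le\varepsilon$. The iterates in Lemma 4(a) are non-increasing, so $g(x^T)\le g(\bar x^T)$ there, and again $c<2\varepsilon$ and $\gamma>0$. Take $\sigma=3\varepsilon$ and $s=0$. Then $T\le P/(44\sigma^2)$, and Lemma 5 gives $\mathcal B=\emptyset$, a contradiction. ∎

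### D.3 A trap for Top-$K$

From now on $P=\lfloor1/\delta_{\min}\rfloor\ge1/(2\delta_{\min})$, $K$ is a power of two, and $d=PK$. We take $n=1$ and put Top-$K$ on the link with accuracy $\delta_{\min}$. For either link, (3) becomes

$$v^t=\text{Top-}K(e^t+\gamma_th^t),\qquad x^{t+1}=x^t-v^t,\qquad e^{t+1}=e^t+\gamma_th^t-v^t,$$

where $e^t$ stands for $x^t-w^t$ in the downlink case.

Split $x$ into $P$ consecutive blocks $x_{[b]}\in\mathbb R^K$. Let $u_1,\dots,u_K$ be the Sylvester–Hadamard orthonormal basis. Its entries are $\pm1/\sqrt K$, and every $u_j$ has a positive first entry. The numbers $\xi_{b,j}=\langle u_j,x_{[b]}\rangle$ are orthonormal coordinates on $\mathbb R^d$. Define

$$G(x)=\frac1{\sqrt P}\sum_{b=1}^P\max_j\xi_{b,j}.$$

This function is convex and $1$-Lipschitz. In block $b$, its oracle returns $u_j/\sqrt P$ for the smallest maximizing $j$.

Let $p$ be the unit vector with entry $1/\sqrt P$ in the first position of each block and zeros elsewhere. All its $\xi$-coordinates equal $1/\sqrt d$, so

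$$G(rp)=r/\sqrt K,\qquad G(x)\ge\langle p,x\rangle/\sqrt K. \tag{10}$$

**Lemma 6.** Let $K\ge4\lceil(T-s)/P\rceil$, $x^s=rp$ and $e^s=0$. Suppose $h^t=G'(x^t)$ whenever $t\ge s$ and $G(x^t)=G(x^s)$. Then $G(x^t)=G(x^s)$ for $s\le t\le T$, and

$$\langle p,x^T\rangle\le r,\qquad\operatorname{dist}(x^T,\mathbb Rp)\ge\Gamma(s,T-P+1)/\sqrt K.$$

*Proof.* **Step 1: a queue.** Start with counters $\tau_1=\dots=\tau_P=0$. In round $t\ge s$, select the first block with the smallest counter and set that counter to $\Gamma(s,t+1)$. Call the selection *effective* if the counter increases.

Suppose block $b$ is effectively selected in rounds $t_1<t_2<t_3$. After round $t_1$, all counters are at most $\Gamma(s,t_1+1)$. Just before round $t_3$, the smallest counter is $\tau_b$, and it exceeds this value. So every block was selected in between, and $t_3-t_1>P$. Each block therefore has at most $2\lceil(T-s)/P\rceil\le K/2$ effective selections.

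In each of the last $P$ rounds, if some counter is below $\Gamma(s,T-P+1)$, then one such counter is raised to at least that value. Hence all final counters are at least $\Gamma(s,T-P+1)$.

**Step 2: Top-$K$ follows the queue.** We claim that block $b$ of $e^t+\gamma_th^t$ equals

$$\big(\Gamma(s,t+1)-\tau_b\big)\,u_j/\sqrt P,$$

where $j-1$ is the number of earlier effective selections of $b$. This holds for $t=s$.

If it holds in round $t$, then all entries within a block have the same magnitude. So Top-$K$ sends exactly the block that the queue selects, and clears its error. An effective selection lowers $\xi_{b,j}$ and changes no other $\xi$-coordinate. At least $K/2$ coordinates of the block are never lowered. Its maximum is therefore unchanged, and its next maximizing index is $j+1$. The other blocks keep their subgradients. This proves the claim by induction and shows that $G(x^t)$ is constant.

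**Step 3: the displacement.** Write $x^T=rp-\zeta$. The $\xi$-coordinates of $\zeta$ are non-negative, at most $d/2$ of them are non-zero, and their sum is $\sum_b\tau_b/\sqrt P$. Thus

$$\langle p,\zeta\rangle\ge\Gamma(s,T-P+1)/\sqrt K\ge0.$$

Cauchy–Schwarz on the support gives $\|\zeta\|^2\ge2\langle p,\zeta\rangle^2$. Hence

$$\operatorname{dist}(x^T,\mathbb Rp)^2=\|\zeta\|^2-\langle p,\zeta\rangle^2\ge\langle p,\zeta\rangle^2.\qquad∎$$

**Lemma 7.** Let the thresholds be non-increasing. If $s<T$, $K\ge\max\{P,4\lceil(T-s)/P\rceil\}$ and $c_s\sqrt K<\Gamma(0,s)/2$, then

$$W_T\ge\frac{\Gamma(s,T-P+1)}{2\sqrt K}-\frac{c_s^2K}{\Gamma(0,s)}.$$

*Proof.* Choose $\mu<1/2$ slightly larger than $\mu_0=c_s\sqrt K/\Gamma(0,s)$. Let

$$g=G,\qquad f(x)=-\mu\langle p,x\rangle+\tfrac12\operatorname{dist}(x,\mathbb Rp),\qquad x^0=0,$$

with $f'=-\mu p$ on the line $\mathbb Rp$. By (10), feasible points have $\langle p,x\rangle\le0$. So $x^*=0$ and $f^*=0$.

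Since $p$ has only $P\le K$ non-zero entries, steps along $p$ are sent exactly. For $\mu$ close to $\mu_0$, every $t<s$ with $\Gamma(0,t)<\Gamma(0,s)$ is an objective round, because

$$g(x^t)=\mu\Gamma(0,t)/\sqrt K\le c_s\le c_t.$$

The other rounds before $s$ have stepsize zero. Hence $x^s=rp$ with $r=\mu\Gamma(0,s)$, and $e^s=0$.

Now $g(x^s)>c_s\ge c_t$ for all $t\ge s$, so Lemma 6 applies. It gives

$$f(x^T)\ge\frac{\Gamma(s,T-P+1)}{2\sqrt K}-\mu^2\Gamma(0,s).$$

Let $\mu$ decrease to $\mu_0$. ∎

### D.4 Proof of Theorem 2

Here let $N=T/P\ge P^3$. Choose a power of two $K$ with $4\lceil N\rceil\le K<8\lceil N\rceil$. Then $P\le K\le16N$.

**Non-increasing thresholds.** Suppose $W_T\le\varepsilon:=N^{-3/8}/40$, and note that $\varepsilon\le1/(40P)$. Take $s_0$ from Lemma 4(a), and write $\Gamma=\Gamma(s_0,T)\ge1/(4\varepsilon)$. For $t\ge s_0$, Lemma 4(b) gives

$$\gamma_t\le2\sqrt{\varepsilon\Gamma}\le4\varepsilon\Gamma\le\frac\Gamma{10P}.$$

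Let $s$ be the first index with $\Gamma(s_0,s)\ge\Gamma/2$. Step $s-1$ and the last $P-1$ steps together contribute at most $\Gamma/10$. Therefore

$$\Gamma(0,s)\ge\frac1{8\varepsilon},\qquad\Gamma(s,T-P+1)\ge\frac{2\Gamma}5\ge\frac1{10\varepsilon},\qquad c_s<2\varepsilon.$$

Since $128\varepsilon^2\sqrt N<1$, we have $c_s\sqrt K<\Gamma(0,s)/2$. Lemma 7 gives

$$W_T\ge\frac1{80\varepsilon\sqrt N}-512\varepsilon^3N=\Big(\frac12-\frac1{125}\Big)N^{-1/8}>\varepsilon,$$

a contradiction. Thus $W_T>N^{-3/8}/40\ge(\delta_{\min}T)^{-3/8}/52$.

**Arbitrary thresholds.** Take $g=0$, $f=\max\{G,-1/\sqrt K\}$, $x^0=0$ and $x^*=-p$. Lemma 6 with $s=0$ gives $G(x^T)=0$. Hence $W_T\ge1/\sqrt K\ge1/(6\sqrt{\delta_{\min}T})$. ∎

**Remark 1.** For constant parameters and $N^{2/3}\ge\max\{P,8\}$, the Top-$K$ instances force error above $\varepsilon:=N^{-1/3}/20$. Otherwise Lemma 4(a) gives $c<2\varepsilon$ and $\gamma T\ge1/(4\varepsilon)$. Choose a power of two $K\in[N^{2/3},2N^{2/3})$ and $s=T-PK/4\ge T/2$. Lemma 7 then bounds the error below by $\gamma P\sqrt K/16-32\varepsilon^3K\ge0.3N^{-1/3}>\varepsilon$, a contradiction.

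## E Lower Bound for Horizon-Free Schedules

**Proof of Theorem 4.** By Lemma 4(a), $W_T\to0$ would force $c_t\to0$ and $\sum_t\gamma_t=\infty$. It therefore suffices to prove the second statement.

Write $\Gamma_t=\Gamma(0,t)$, and suppose $W_T\le B$ for all $T\ge T_0$. Consider any $s\ge T_0$ so large that $c_s\le1$ and $L:=\Gamma_s^{1/3}\ge\max\{B,60\}$. In $\mathbb R^2$, take

$$f(y)=-\frac{y_1+y_2}L+\frac{|y_1-y_2|}2,\qquad g(y)=\sigma y_1,\qquad x^0=0,$$

where $\sigma\le2/L^2$ is slightly larger than $c_s/L^2$. On the diagonal, the oracle returns $f'=-(1,1)/L$. Both functions are $1$-Lipschitz, and $f\ge0$ when $y_1\le0$, so $x^*=0$.

As in Lemma 7, the method follows the diagonal to $x^s=(L^2,L^2)$, and round $s$ is a constraint round. Since $\Gamma_t\to\infty$, there is a first objective round $t>s$. At that time

$$x^t=(L^2-D,\,L^2),\qquad D=\sigma(\Gamma_t-\Gamma_s).$$

From $D/2-2L\le f(x^t)\le B\le L$ we get $D\le6L$. Put $\rho=\Gamma_t/\Gamma_s-1$. The bound on $\sigma$ also gives $D\le2L\rho$. Since $1-(1+\rho)^{-1/3}\ge\min\{1,\rho\}/5$,

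$$\frac D{L^2}\le\frac6L\min\{1,\rho\}\le30\big(\Gamma_s^{-1/3}-\Gamma_t^{-1/3}\big).$$

Because $t$ is an objective round,

$$c_t\ge\sigma(L^2-D)\ge c_s\Big(1-30\big(\Gamma_s^{-1/3}-\Gamma_t^{-1/3}\big)\Big).$$

The resulting bound on $c_t$ involves only the schedule, and we can repeat the argument from $t$. This produces $s<t_1<t_2<\cdots$, along which the differences telescope:

$$c_{t_m}\ge c_s\big(1-30\,\Gamma_s^{-1/3}\big)\ge c_s/2\qquad\text{for all }m.$$

This contradicts $c_t\to0$. ∎
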